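\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\scrB}{\mathcal{B}}
\newcommand{\scrK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{Distributionally Robust Cox Regression with Moving Risk Sets:\\
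A Sharp Factor of Two under Bounded Timing Errors\\ or End-of-Study Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein {\em Distributionally Robust Learning (DRL)} for the Cox partial
likelihood itself, so that the risk sets change when an adversary moves covariates and
durations. Covariates lie in a box with $\ell_1$ transport cost, event indicators are
fixed, and the adversary's distribution has no tied event times. We treat two settings:
bounded timing errors with arbitrary censoring, and a linear cost on time with censoring
only at the end of the study. In both, we give an exponential conic program whose value
is at least the true robust value. Up to an arbitrarily small additive error, it is at
most the robust value against an adversary who may move durations twice as far. For
polynomially bounded covariates and coefficients, any inverse-polynomial accuracy is
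reached in polynomial time. We prove that the factor two is optimal: computing such a
value with any smaller constant factor is NP-hard. In particular, no exact tractable
reformulation exists unless $\mathrm{P}=\mathrm{NP}$. For the linear cost with censoring
throughout the study, the same program achieves a constant factor, at a slightly larger
radius, when the observed times are evenly spread. We also give a finite sample
guarantee for the population Cox loss under distributional shift.
\end{abstract}

\paragraph*{Data and Code Availability} This work is theoretical and uses no data or code.

\paragraph*{Institutional Review Board (IRB)} No human subjects are involved.

\section{Introduction}

The Cox model \citep{Cox} is fitted by comparing each subject who has an event with the
subjects still at risk at that moment. Recorded covariates and durations are often
inaccurate, and the population in which a model is used may differ from the one on which
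it was trained. A change in one record affects every risk set that contains it. A change
in a duration also affects which risk sets those are.

{\em Distributionally Robust Learning (DRL)} with the Wasserstein distance is designed
for such perturbations. Its duality theory, however, applies to averages of individual
losses, and the partial likelihood is not such an average. This raises a basic question:
can the worst-case partial likelihood over a Wasserstein ball be minimized efficiently,
and if not, how closely can it be approached?

\subsection{Related Works}

Convex reformulations of Wasserstein DRL for expected losses are developed by
\citet{EK} and \citet{GK}. Extensions cover ambiguity sets that use rank information
\citep{GKrank}, AUC maximization \citep{ML}, and objectives that are concave in the
distribution \citep{SE}. Exact evaluation is known to be NP-hard for some expected
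losses \citep{Kuhn} and for regret objectives \citep{FB}. These results do not cover the
partial likelihood.

In survival analysis, \citet{HC22,HC24} use divergence balls. They decouple the subjects
either by sample splitting or by passing to the full likelihood with an explicit
baseline hazard. \citet{KJC} keep the risk sets intact under adversarial reweighting, and
give an alternating gradient method with a local convergence analysis. In these works
the adversary reweights the observed records and cannot change their order.

The closest work, and our starting point, is that of \citet{JWP}, who introduced
Wasserstein DRL for Cox regression. They identify two obstacles: the loss couples the
subjects, and it is not convex in the durations. To obtain a conic program, they replace
the partial likelihood by an individual loss whose risk sets are frozen at the training
data. Their guarantee therefore concerns this modified loss. To our knowledge, neither an
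efficient global guarantee nor a hardness result was known when the risk sets move.

Our proofs use three existing ideas. The partial likelihood depends on durations only
through their ranks \citep{KP}. It is a profile likelihood over the baseline hazard
\citep{Breslow,Johansen}, a fact that \citet{HC24} also use. Finally, Label Cover can be
arranged in many layers \citep{DGKR}; we use the version with chains due to \citet{BWZ}.

\subsection{Main Contribution}

We measure the conservatism of a robust bound by its {\em dilation} $\kappa$. The bound
must be valid against the stated adversary. It must also not exceed, beyond a small
additive error, the robust value against an adversary who moves durations $\kappa$ times
as far at the same cost. Dilation one means an exact solution.

Our main result (Theorem~\ref{thm:main}) is that the best dilation achievable in
polynomial time is exactly two, unless $\mathrm{P}=\mathrm{NP}$. It holds for bounded
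timing errors with arbitrary censoring, and for a linear time cost with end-of-study
censoring. Throughout, covariates and coefficients lie in boxes, the covariate cost is
$\ell_1$, event indicators are fixed, and the adversary cannot create tied events.

For the upper bound, we let the adversary reassign subjects among the observed event
times while the list of those times stays fixed. This makes the partial likelihood
concave in the adversary's decision, and it at most doubles the time displacement. For
the lower bound, we construct data on which the nearly worst perturbations encode network
flows. The cost of putting the subjects in their worst order then encodes an NP-hard
problem. We complement the main theorem with a constant dilation, at a slightly larger
radius, for the linear cost with evenly spread observation times, and with an
out-of-sample guarantee.

Sec.~\ref{sec:prel} sets up the problem. Sec.~\ref{sec:form} states the main theorem,
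derives the conic program and analyzes its performance. Sec.~\ref{sec:hard} proves the
lower bound, and Sec.~\ref{sec:conc} discusses what remains open.

{\bf Notational Conventions:} Vectors are bold, and a prime on a vector is a transpose.
We write $\lb N\rb=\{1,\ldots,N\}$ and $t^+=\max(t,0)$. The symbol $\I\{\cdot\}$ is an
indicator, $\bone$ is the all-ones vector, and $\hat\PP_N$ is the empirical distribution.

\section{Background Material}\label{sec:prel}

\subsection{Cox Regression Model}

The data are $\bz_i=(\bx_i,y_i,\zeta_i)$, $i\in\lb N\rb$. The covariates $\bx_i$ lie in a
compact box $\scrX\subset\R^d$, the durations satisfy $y_i\ge0$, and $\zeta_i\in\{0,1\}$
is the event indicator. We call subject $i$ an {\em event} if $\zeta_i=1$. There are
$n\geq1$ events, with sorted times $y_{(1)}\le\dots\le y_{(n)}$. Coefficients range over
$\scrB=[-R,R]^d$, and $B$ is the maximum of $|\bbeta'\bx|$ on $\scrB\times\scrX$. The Cox
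loss of a distribution $\Q$ of $(\bx,y,\zeta)$ is
\begin{equation}\label{loss}
L(\bbeta,\Q)=\E_\Q\big[\zeta\,(\log S_\Q(y)-\bbeta'\bx)\big],\qquad
S_\Q(t)=N\,\E_\Q\big[e^{\bbeta'\bx}\,\I\{y\ge t\}\big].
\end{equation}
Thus $NL(\bbeta,\hat\PP_N)$ is the usual negative log partial likelihood. Both the events
and the risk sets in \eqref{loss} are taken from $\Q$.

We call $\Q$ {\em untied} if $\Q(\zeta=1,\,y=t)=0$ for all $t$, as in the
continuous-time Cox model. We restrict the adversary to untied distributions, because
\eqref{loss} would otherwise reward ties as such. For example, with $\bbeta=0$ and no
censoring, every untied $\Q$ has loss $\log N-1$, while a single common event time gives
$\log N$. The observed data may have ties.

\subsection{DRL Formulation for the Cox Model}

For $\kappa\ge1$, define the transport cost
\[
s_\kappa(\bz,\tilde\bz)=\|\bx-\tilde\bx\|_1+g\big(|y-\tilde y|/\kappa\big)
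\quad\text{if }\zeta=\tilde\zeta,
\]
and $s_\kappa=\infty$ if $\zeta\neq\tilde\zeta$. The {\em linear cost} has $g(t)=t$. For
$\kappa=1$ it gives the order-1 Wasserstein distance of the $\ell_1$ norm on $(\bx,y)$.
The {\em window cost} has $g(t)=0$ for $t<1$ and $g(t)=\infty$ otherwise. It models
bounded timing errors, with the error bound as the unit of time.

For $\epsilon>0$, let $\Omega^\kappa_\epsilon$ be the set of untied $\Q$ that have a
coupling with $\hat\PP_N$ of expected cost at most $\epsilon$. Equivalently, $\Q$ is
untied and is the average of the laws of random triples $(\bX_i,Y_i,\zeta_i)$,
$i\in\lb N\rb$, with $\bX_i\in\scrX$, $Y_i\ge0$ and
\[
\sum_{i=1}^N\E\big[\|\bX_i-\bx_i\|_1+g(D_i/\kappa)\big]\le N\epsilon,
\qquad D_i:=|Y_i-y_i|.
\]
Set
\begin{equation}\label{dro}
V^\kappa_\epsilon(\bbeta)=\sup_{\Q\in\Omega^\kappa_\epsilon}L(\bbeta,\Q),\qquad
J^\kappa_\epsilon=\min_{\bbeta\in\scrB}V^\kappa_\epsilon(\bbeta).
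\end{equation}
The DRL-Cox problem is the case $\kappa=1$. Both quantities are nondecreasing in $\kappa$.

Some restriction on $\scrX$ is necessary. If $\scrX=\R^d$ and $\bbeta\ne0$, the adversary
can raise the score $\bbeta'\bx$ of one event by $c/p$ with probability $p$, for a fixed
small $c>0$. A fixed mass of events then has $\log S_\Q\ge c/p+\log p-O(1)$. Letting
$p\to0$ gives $V^1_\epsilon(\bbeta)=\infty$.

\begin{definition}[Dilation]\label{def:dil}
An algorithm {\em achieves dilation $\kappa$} if, given rational data, $\scrX$, $R$,
$\epsilon$ and an accuracy $\gamma>0$, it returns a number $\hat J$ with
\[
J^1_\epsilon\le\hat J\le J^\kappa_\epsilon+\gamma,
\]
in time polynomial in the input length, $R$, $\max_{\scrX}\|\bx\|_1$ and $1/\gamma$.
\end{definition}

\subsection{The Loss in Rank Coordinates}

For an untied $\Q$ represented as above, define
\[
F(t)=\sum_i\zeta_i\Pr(Y_i\le t),\qquad T(u)=\inf\{t:F(t)\ge u\},\qquad U_i=F(Y_i).
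\]
We call $U_i$ the {\em rank} of subject $i$. Since $F$ is continuous, the laws of the
ranks of the events sum to Lebesgue measure on $[0,n]$, and $Y_i=T(U_i)$ almost surely
for each event. For every subject and every $u\in(0,n]$, we have $Y_i\ge T(u)$ if and
only if $U_i\ge u$. Hence
\begin{equation}\label{rank}
NL(\bbeta,\Q)=\int_0^n\log\Big(\sum_i\E\big[e^{\bbeta'\bX_i}\I\{U_i\ge u\}\big]\Big)du
-\sum_i\zeta_i\,\E[\bbeta'\bX_i].
\end{equation}
The empirical counterparts of $F$ and $T$ are $\hat F(t)=\sum_i\zeta_i\I\{y_i\le t\}$ and
$\hat T(u)=y_{(\lceil u\rceil)}$.

\section{Formulation of a DRL-Cox Model with Moving Risk Sets}\label{sec:form}

\begin{theorem}[Optimal Dilation]\label{thm:main}
Consider problem \eqref{dro} in either of the following settings:
\begin{itemize}
\item[{\rm(W)}] the window cost, with arbitrary censoring;
\item[{\rm(L)}] the linear cost, with $y_i\ge y_{(n)}$ for every censored subject $i$.
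\end{itemize}
There is an algorithm that achieves dilation $2$ and also returns $\hat\bbeta\in\scrB$
with $V^1_\epsilon(\hat\bbeta)\le\hat J$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm
achieves any fixed dilation $\kappa\in[1,2)$, even for $R=2$ and
$\max_\scrX\|\bx\|_1\le3$.
\end{theorem}

We prove the first assertion in this section and the second in Sec.~\ref{sec:hard}.

\subsection{Tractable Form of DRL-Cox}

Fix an integer $m\ge1$ and split each observed event into $m$ {\em slots}. There are
$M=mn$ slots, and slot $k$ has time $t_k=y_{(\lceil k/m\rceil)}$. For $k\in\lb M\rb$, put
\[
\Delta_{ik}=|t_k-y_i|\ \text{ if }\zeta_i=1,\qquad
\Delta_{ik}=(t_k-y_i)^+\ \text{ if }\zeta_i=0.
\]
Censored subjects may also use a slot $0$, with $\Delta_{i0}=0$. Let
$c_{ik}=g(\Delta_{ik}/\kappa)$, and let $\scrK_i$ be the set of slots for which $c_{ik}$
is defined and finite. Let $\scrX_i$ be the finite set of points in which each coordinate
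either agrees with $\bx_i$ or is an endpoint of the corresponding side of $\scrX$. With
$\alpha_0=0$, define
\begin{equation}\label{conic}
\begin{aligned}
H^\kappa_\epsilon(\bbeta)=\inf_{\lambda\ge0,\,\mathbf h,\,\boldsymbol\alpha,\,\mathbf s}\
&\lambda\epsilon+\frac1N\sum_{i=1}^Ns_i+\frac1{mN}\sum_{k=1}^M(\alpha_k-h_k-1)\\
\text{s.t.}\quad&s_i\ge\frac1m\sum_{l=1}^ke^{h_l+\bbeta'\bx}-\zeta_i(\bbeta'\bx+\alpha_k)
-\lambda\big(\|\bx-\bx_i\|_1+c_{ik}\big),\\
&\forall\,i\in\lb N\rb,\ k\in\scrK_i,\ \bx\in\scrX_i.
\end{aligned}
\end{equation}
Minimizing also over $\bbeta$ gives an exponential conic program. The numbers $e^{h_k}/m$
play the role of baseline hazard increments.

\begin{theorem}[Relaxation of DRL-Cox]\label{thm:relax}
Let $\bbeta\in\scrB$ and $e_m=(2B+1+\log(mN))/(mN)$.
\begin{itemize}
\item[{\rm(a)}] For both costs, any censoring and any $\kappa\ge1$, we have
$H^\kappa_\epsilon(\bbeta)\le V^\kappa_\epsilon(\bbeta)+e_m$.
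\item[{\rm(b)}] In settings {\rm(W)} and {\rm(L)}, we have
$V^1_\epsilon(\bbeta)\le H^2_\epsilon(\bbeta)$.
\item[{\rm(c)}] For rational $\kappa$, the function $H^\kappa_\epsilon$ can be evaluated
and minimized over $\scrB$ to accuracy $\gamma$ in time polynomial in $m$ and the
quantities in Definition~\ref{def:dil}.
\end{itemize}
\end{theorem}

\begin{proof}
We first identify the dual of \eqref{conic}. A {\em plan} $\pi$ specifies, for each $i$,
the law of a pair $(\bX_i,K_i)\in\scrX\times\scrK_i$. It is {\em feasible} if
\begin{equation}\label{feas}
\sum_i\zeta_i\Pr(K_i=k)=\frac1m\quad(k\in\lb M\rb),\qquad
\sum_i\E\big[\|\bX_i-\bx_i\|_1+c_{iK_i}\big]\le N\epsilon .
\end{equation}
Define
\[
S_k=\sum_i\E\big[e^{\bbeta'\bX_i}\I\{K_i\ge k\}\big],\qquad
\Phi(\bbeta,\pi)=\frac1m\sum_{k=1}^M\log S_k-\sum_i\zeta_i\E[\bbeta'\bX_i].
\]
The function $\Phi$ is convex in $\bbeta$ and concave in $\pi$. On feasible plans,
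$e^{-B}/m\le S_k\le Ne^B$. There is a feasible plan of cost zero: keep all covariates,
spread each event over its own $m$ slots, and put censored subjects in slot $0$.

Write $\log S_k=\inf_{h_k}(e^{h_k}S_k-h_k-1)$, and attach multipliers $\alpha_k$ and
$\lambda\geq0$ to \eqref{feas}. The Lagrangian is convex and continuous in
$(\mathbf h,\boldsymbol\alpha,\lambda)$. It is affine and continuous in $\pi$, and the
plans form a convex set that is compact under weak convergence. By the Minimax Theorem
\citep{Sion}, we may maximize over $\pi$ first. For each $i$, this maximizes the right
side of the constraint in \eqref{conic} over $\scrX\times\scrK_i$. That expression is
convex in $\bx$ on each of the sub-boxes into which $\bx_i$ divides $\scrX$, so its
maximum is attained in $\scrX_i$. Therefore
\begin{equation}\label{dual}
NH^\kappa_\epsilon(\bbeta)=\max_{\pi\text{ feasible}}\Phi(\bbeta,\pi).
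\end{equation}

(a) By mixing with the plan of cost zero, it suffices to bound $\Phi$ on feasible plans
of cost strictly below $N\epsilon$. Take such a plan, a small $\iota>0$, and an
independent uniform variable $\Xi$ on $(0,1)$. Give an event in slot $k$ the time
$t_k+\iota(k-\Xi)$. Give a censored subject in slot $k\ge1$ the time
$\max(y_i,t_k+\iota k)$, and leave it at $y_i$ if $k=0$. Displacements are at most
$\Delta_{ik}+\iota M$. For small $\iota$, the resulting $\Q$ thus lies in
$\Omega^\kappa_\epsilon$ under either cost.

For $v\in(0,1)$, we have $S_\Q(t_k+\iota(k-v))\ge\max(S_{k+1},vS_k)$, where $S_{M+1}=0$.
Use the first bound for $k<M$ and the second for $k=M$. Since $\int_0^1\log v\,dv=-1$,
\[
NL(\bbeta,\Q)\ge\Phi(\bbeta,\pi)-\frac1m\Big(1+\log\frac{S_1}{S_M}\Big)
\ge\Phi(\bbeta,\pi)-Ne_m .
\]

(b) Given $\Q\in\Omega^1_\epsilon$, keep the $\bX_i$ and set $K_i=\lceil mU_i\rceil$. Each
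slot $k\in\lb M\rb$ receives event mass $1/m$. If $\lceil mu\rceil=k$, then $U_i\ge u$
implies $K_i\ge k$. So \eqref{rank} gives $NL(\bbeta,\Q)\le\Phi(\bbeta,\pi)$. It remains
to check the cost of this plan for $\kappa=2$. Note that $t_{K_i}=\hat T(U_i)$ when
$U_i>0$.

In setting (L), censored subjects have $\Delta_{ik}=0$. The monotone coupling is optimal
on the line, so $\int_0^n|T-\hat T|\,du\le\sum_i\zeta_i\E D_i$. By the triangle inequality,
\begin{equation}\label{two}
\sum_i\zeta_i\E\Delta_{iK_i}\le\int_0^n|\hat T-T|\,du+\sum_i\zeta_i\E D_i
\le2\sum_i\zeta_i\E D_i .
\end{equation}
In setting (W), all $D_i<1$. Hence $\hat F(t+1)\ge F(t)$ and $F(t+1)\ge\hat F(t)$, so
$|T-\hat T|\le1$ on $(0,n]$. An event has $\Delta_{iK_i}\le1+D_i<2$. A censored subject
with $U_i>0$ has $\hat T(U_i)\le T(U_i)+1\le Y_i+1<y_i+2$. In both settings the plan is
feasible, and \eqref{dual} gives the claim.

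(c) Fix $\bbeta$ and sort the coordinates by decreasing $|\beta_j|$. The cheapest way to
raise or lower the score of $\bx_i$ is to push coordinates to the boundary in this order.
The least cost is thus piecewise linear in the score, with at most $2d+1$ breakpoints,
each attained at an explicit point of $\scrX_i$. The right side of the constraint in
\eqref{conic} is a convex function of the score minus $\lambda$ times the cost. It is
therefore maximized at one of these points, whatever the multipliers are.

By the same duality, \eqref{dual} remains true for plans supported on these points. This
is a concave program with $O(NMd)$ variables over an explicit polytope, on which the
$S_k$ are bounded as above. The ellipsoid method \citep{GLS} finds a feasible $\pi$
within $N\gamma'$ of the maximum in polynomial time, for any inverse-polynomial
$\gamma'$. Feasibility does not depend on $\bbeta$. Hence
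$\nabla_{\bbeta}\Phi(\bbeta,\pi)/N$ is a $\gamma'$-subgradient of $H^\kappa_\epsilon$, and
its norm is at most $2\max_\scrX\|\bx\|_1$. With $\gamma'=\gamma/2$, the projected
subgradient method on $\scrB$ reaches accuracy $\gamma$ in polynomially many steps.
\end{proof}

Choose a polynomially large $m$ with $e_m\le\gamma/3$. Compute a $\gamma/3$-minimizer
$\hat\bbeta$ of $H^2_\epsilon$, and an upper estimate $\hat J$ of
$H^2_\epsilon(\hat\bbeta)$ within $\gamma/3$. Then
$J^1_\epsilon\le V^1_\epsilon(\hat\bbeta)\le\hat J\le J^2_\epsilon+\gamma$, which is the
first assertion of Theorem~\ref{thm:main}.

\subsection{Performance Analysis}

We first allow censoring throughout the study under the linear cost. Let $\mathcal I$
consist of the events and the subjects censored before $y_{(n)}$.

\begin{proposition}[Evenly Spread Times]\label{prop:spread}
Let $w,q,\rho>0$. Suppose that every open interval of length $w$ in $[0,y_{(n)}]$
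contains at least $q$ observed events, and that every closed interval of length $w$
contains the times of at most $\rho q$ subjects in $\mathcal I$. Then, for the linear
cost and all $\bbeta\in\scrB$,
\[
V^1_\epsilon(\bbeta)\le H^{2+4\rho}_{\epsilon+w}(\bbeta)
\le V^{2+4\rho}_{\epsilon+w}(\bbeta)+e_m .
\]
\end{proposition}

\begin{proof}
The second inequality is Theorem~\ref{thm:relax}(a). For the first, use the plan from the
proof of Theorem~\ref{thm:relax}(b), and take the $Y_i$ independent. Inequality
\eqref{two} still holds. Among censored subjects, only those with $i\in\mathcal I$ and
$U_i>0$ can incur a time cost. For these,
$\Delta_{iK_i}\le D_i+(\hat T(U_i)-Y_i)^+$.

Suppose $\hat T(U_i)>Y_i$. The number of observed events in $(Y_i,\hat T(U_i))$ is at
least $q\,((\hat T(U_i)-Y_i)/w-1)$ and at most $F(Y_i)-\hat F(Y_i)$. Consequently,
\[
(\hat T(U_i)-Y_i)^+\le w+\frac wq\sum_j\zeta_j\Pr(Y_j\le Y_i<y_j\mid Y_i).
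\]
If $Y_j\le Y_i<y_j$, then $|y_i-y_j|\le2\max(D_i,D_j)$. Charge each such pair to its
member with the larger displacement. Subject $l$ is charged at most $\rho q(4D_l/w+1)$
times. Together with \eqref{two}, this gives
\[
\sum_i\E\Delta_{iK_i}\le(2+4\rho)\sum_i\E D_i+(1+\rho)Nw .
\]
So the plan is feasible for $\kappa=2+4\rho$ and radius $\epsilon+w$.
\end{proof}

For example, consider i.i.d.\ data with follow-up on $[0,\bar y]$. Suppose the density of
observed events is bounded away from zero, and durations have a bounded density apart
from censoring at $\bar y$. Chernoff's bound then gives the hypothesis with $\rho=O(1)$
and $w=O(\log N/N)$, with probability at least $1-1/N$.

We next show that the robust value controls the population loss after a shift. The Cox
model need not be correctly specified.

\begin{lemma}[Performance Guarantee]\label{lem:perf}
Let the data be i.i.d.\ from $\PP^*$. Let $\Q^*$ be a fixed untied distribution that has
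a coupling with $\PP^*$ under which $\E s_1\le\epsilon_0$ and $s_1\le\bar s$ almost
surely, for a finite $\bar s>0$. For $\delta\in(0,1)$, suppose that
$r_N:=\sqrt{(d+\log(2/\delta))/N}\le1$ and $\epsilon\ge\epsilon_0+\bar s\,r_N$. Then, with
probability at least $1-\delta$,
\[
L(\bbeta,\Q^*)\le V^1_\epsilon(\bbeta)+c\,e^{2B}r_N\log(2N)
\qquad\text{for all }\bbeta\in\scrB,
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Use the coupling to draw a sample from $\Q^*$ alongside the data. By Hoeffding's
inequality, its average cost is strictly below $\epsilon$ with probability at least
$1-\delta/2$. Its event times are almost surely distinct. Spreading them over very short
disjoint intervals gives some $\Q\in\Omega^1_\epsilon$.

The sets $\{\bbeta'\bx\ge a,\,y\ge t\}$ and their intersections with $\{\zeta=1\}$ form a
class of VC dimension $O(d)$. The spreading changes the mass of each by at most $1/N$. By
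the uniform deviation bound for VC classes \citep{BBL}, with probability at least
$1-\delta/2$ the measures $\Q$ and $\Q^*$ differ by at most $\xi=c_0r_N$ on all these
sets. Here $c_0\ge1$ is absolute.

Integrating over $a$ gives $S_{\Q^*}/N\le S_\Q/N+e^B\xi$. It also shows that the
expectations of $\zeta\bbeta'\bx$ differ by at most $3B\xi$. The function
$f=\log(S_\Q+Ne^B\xi)$ is monotone, with $\|f\|_\infty=O(B+\log(2N))$. Hence
\[
\E_{\Q^*}[\zeta\log S_{\Q^*}(y)]\le\E_{\Q^*}[\zeta f(y)]
\le\E_\Q[\zeta f(y)]+3\|f\|_\infty\xi .
\]
Finally, $S_\Q(t)/N\ge e^{-B}\Q(\zeta=1,y\ge t)$ and $\Q$ is untied, so
\[
\E_\Q\big[\zeta(f(y)-\log S_\Q(y))\big]\le\int_0^1\log(1+e^{2B}\xi/v)\,dv
=O\big(e^{2B}\xi\log(2N)\big).\qedhere
\]
\end{proof}

In settings (W) and (L), the computed pair therefore satisfies
$L(\hat\bbeta,\Q^*)\le\hat J+c\,e^{2B}r_N\log(2N)$ on the event of
Lemma~\ref{lem:perf}.

\section{Optimality of the Factor Two}\label{sec:hard}

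Fix $\kappa\in[1,2)$. Since $J^\kappa_\epsilon$ is nondecreasing in $\kappa$, we may
assume that $\kappa$ is rational. The proof has two phases. We first establish a gap for
a scheduling problem, and then embed that problem in \eqref{dro}.

\subsection{A Scheduling Problem}

An instance has $\nu$ {\em items} and $K$ ordered {\em classes}, with positive integer
sizes $n_1,\ldots,n_K$ that sum to $\nu$. The {\em places} $1,\ldots,\nu$ are divided into
consecutive blocks of these sizes, one for each class. Item $i$ has a {\em position}
$p_i\in\{0,\ldots,P\}$ and a {\em menu} of two classes $k_i^-<k_i^+$.

A {\em schedule} assigns the items bijectively to the places, and gives the places
nondecreasing real times. The {\em displacement} of an item is the distance between its
time and its position. The schedule is {\em legal} if every item lies in a class on its
menu.

\begin{lemma}[Scheduling Gaps]\label{lem:sched}
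The following are NP-hard, on instances that have a legal schedule and in which $P$ and
the integer $C\ge0$ are polynomially bounded.
\begin{itemize}
\item[{\rm(a)}] Distinguish {\rm YES}: some legal schedule has total displacement at most
$C$, from {\rm NO}: every legal schedule has total displacement at least $\kappa(C+5)$.
\item[{\rm(b)}] Distinguish {\rm YES}: some legal schedule has all displacements at most
$1/2$, from {\rm NO}: every legal schedule has a displacement of at least $1$.
\end{itemize}
\end{lemma}

\begin{proof}
A {\em network} is an acyclic directed multigraph with a unique sink and a designated
source of in-degree zero and out-degree at least two. A disjoint union of networks
defines classes and items as follows. The vertices are the classes, the arcs are the
items, and the menu of an arc is its pair of endpoints. The size of a class is its
out-degree, except that a designated source has size one less and a sink has size one.

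Call an arc {\em on} if it is assigned to its head, and {\em off} otherwise. The size
constraints say exactly that the on arcs form a unit flow in each network. Thus a legal
assignment to classes is a choice of one source--sink path per network. A vertex with one
incoming and one outgoing arc holds the incoming arc if it lies on the chosen path.
Otherwise it holds the outgoing arc.

(b) We reduce from graph 3-colorability, which is NP-hard \citep{GJ}. For each vertex of
the graph, take a network with three internally disjoint paths, one per color. Each pair
of an edge and a color specifies two paths that must not both be on. Number these
conflicts $t=1,\ldots,P-1$. Give every path $2P+1$ arcs, with positions
$0,1,\ldots,P,\ldots,1,0$. Give sources and sinks level $0$. The level of any other vertex
is the mean of the positions of its two arcs, with the following exceptions.

For conflict $t$, let $v_t$ be the vertex of its first path with incoming position $t+1$
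and outgoing position $t$. Let $w_t$ be the vertex of its second path with incoming
position $t-1$ and outgoing position $t$. Give both level $t$. Order the classes by
level, with $v_t$ before $w_t$.

If both paths of conflict $t$ are on, an item of position $t+1$ precedes one of position
$t-1$. One of the two then has displacement at least $1$. Conversely, take a proper
coloring. Give $v_t$ and $w_t$ the time $t-1/2$ if the first path is off, and the time
$t+1/2$ otherwise. Give every other class its level as its time. These times are
nondecreasing, and all displacements are at most $1/2$.

(a) A {\em Label Cover} instance is a bipartite graph with edge set $E$, an alphabet
$\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies
$e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. For every $\delta>0$
there is a fixed $\Sigma$ for which it is NP-hard to distinguish fully satisfiable
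instances from those in which no labeling satisfies more than a fraction $\delta$ of the
edges \citep{ALMSS,Raz}. Fix an integer $\ell$ with $2-2/\ell>\kappa$, and take
$\delta=\ell^{-2}$.

{\em Networks.} A {\em chain} is a tuple $\bfe\in E^\ell$, with $e_j=(u_j,v_j)$. For
$j\in\lb\ell\rb$, its $j$th {\em question} is
\[
q_j(\bfe)=(v_1,\ldots,v_{j-1},u_j,\ldots,u_\ell).
\]
For each question $q$, take a network with parallel arcs $(q,\ba)$, $\ba\in\Sigma^\ell$.
A path in it selects an answer $\ba(q)$.

For each chain, take a network with inner vertices $(j,\ba)$, $2\le j\le\ell$, and arcs
$(\bfe,j,\ba)$, $j\in\lb\ell\rb$, where $\ba\in\Sigma^\ell$. This arc leaves $(j,\ba)$, or
the source if $j=1$. It enters $(j+1,\tilde\ba)$, or the sink if $j=\ell$. Here
$\tilde\ba$ is $\ba$ with $a_j$ replaced by $\pi_{e_j}(a_j)$. A path therefore selects
$\ba^1,\ldots,\ba^\ell$ with $a^{l}_j=\pi_{e_j}(a^j_j)$ whenever $j<l$.

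{\em Tests.} For every $(\bfe,j,\ba)$, a {\em test} pairs the arc $(\bfe,j,\ba)$ with the
arc $(q_j(\bfe),\ba)$. The test is {\em active} if at least one of its arcs is on. Say
that $\bfe$ {\em agrees at $j$} if $\ba^j=\ba(q_j(\bfe))$. Each pair $(\bfe,j)$ has one
active test if it agrees and two otherwise. Put $A=\ell|E|^\ell$. A satisfying labeling,
applied coordinatewise, gives agreement everywhere and exactly $A$ active tests.

Now take a NO instance and any choice of paths. Agreement at both $j$ and $l>j$ implies
\[
\pi_{e_j}\big(a_j(q_j(\bfe))\big)=a_j(q_l(\bfe)).
\]
Fix all edges other than $e_j$. Then $q_j$ depends only on $u_j$, and $q_l$ depends only
on $v_j$. So the equation says that one fixed labeling satisfies $e_j$, which has
probability at most $\ell^{-2}$ for a uniform chain. If $Z$ is the number of agreements
of a uniform chain, then $\E Z\le1+\E\binom Z2\le2$. Hence at least $(2-2/\ell)A$ tests
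are active.

{\em Positions and order.} Number the tests $t=1,\ldots,P$, and let $W$ be a large
integer. Subdivide each arc into a series of {\em segments}, one for each test that
contains it. A segment of test $t$ has $2W+1$ arcs, with positions
$t,t-1,t,\ldots,t-1,t$. Among its $2W$ inner vertices, call the odd-numbered ones
{\em early} and the even-numbered ones {\em late}.

Order these vertices by test. Within a test, list first the early vertices and then the
late ones, each time alternating between the first and the second segment. Put all
remaining vertices last. Their sizes sum to $2P$, the number of segments.

Write $0$ for position $t-1$ and $1$ for position $t$. The items held by the $4W$ classes
of test $t$ spell
\[
0^{2W}1^{2W}\ \text{(both off)},\qquad 1^{2W}0^{2W}\ \text{(both on)},\qquad
(10)^W(01)^W\text{ or }(01)^W(10)^W\ \text{(one on)}.
\]
An active test thus contains at least $2W-1$ disjoint pairs in which a $1$ precedes a
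$0$. Each such pair has total displacement at least $1$. In the NO case, every legal
schedule therefore has total displacement at least $(2W-1)(2-2/\ell)A$.

In the YES case, leave the items of inactive tests at their positions. Give all items of
an active test $t$ the time $t$, and give the last $2P$ items the time $P$. The total
displacement is at most $C:=2WA+2P^2$. If $W$ is a sufficiently large constant multiple
of $P^2$, then $(2W-1)(2-2/\ell)A\ge\kappa(C+5)$.
\end{proof}

\subsection{Embedding in the Cox Model}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:main}]
For setting (L), take an instance from Lemma~\ref{lem:sched}(a). For setting (W), take
one from Lemma~\ref{lem:sched}(b) and put $C=0$. Set
\[
n=2\nu,\quad d=\nu+1,\quad N=503\nu+1,\quad
\sigma=\frac1{N^{12}(C+5)^2},\quad \tau=\frac{\sigma}{16N^2(C+5)^2}.
\]
We construct a data set and a number $\phi^*$ such that
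\begin{equation}\label{gap}
NJ^1_\epsilon\ge\phi^*-\tau\ \text{ in the YES case},\qquad
NJ^\kappa_\epsilon\le\phi^*-3\tau\ \text{ in the NO case}.
\end{equation}

{\em Step 1: covariates.} We work in $[0,1]^d$, with coordinates $0,\ldots,\nu$ and the
weighted cost $\frac1d\sum_jr_j|x_j-\tilde x_j|$. The weights are chosen in Step~2 and
removed by rescaling in Step~4. Let $b(\bx)=\frac1d\sum_jx_j$. Put $b_k=(k-1)\sigma$ for
$k\le K$, so that $b_K\le0.1$ and $db_K\le1$. Add a class $K+1$ with $n_{K+1}=\nu$ and
$b_{K+1}=1$. The subjects are as follows.
\begin{itemize}
\item Each item $i$ is an event. Its coordinate $0$ equals $db_{k_i^-}$, its coordinate
$i$ equals $d(b_{k_i^+}-b_{k_i^-})$, and its other coordinates vanish. Thus
$b(\bx_i)=b_{k_i^+}$, and setting coordinate $i$ to zero lowers $b$ to $b_{k_i^-}$.
\item There are $\nu$ further events at $\bone$, called {\em anchors}. Their menu is
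$\{K+1\}$, and we set $k_i^+=K+1$ for them.
\item There are $400\nu$ censored subjects at $\mathbf 0$, $100\nu$ at $\bone$, and one at
each of the $d$ unit vectors.
\end{itemize}

Let $u_k=n_1+\dots+n_k$, and let $k(u)$ be the class with $u\in(u_{k-1},u_k]$. Define
\[
S_\theta(u)=\int_u^ne^{\theta b_{k(v)}}dv+\sum_{i:\zeta_i=0}e^{\theta b(\bx_i)},\qquad
\phi(\theta)=\int_0^n\big(\log S_\theta(u)-\theta b_{k(u)}\big)du .
\]
The function $\phi$ is convex, and $\partial_\theta\log S_\theta(u)$ is a weighted mean of
$b$. Besides the censored subjects at $\mathbf 0$ and $\bone$, there are at most $4\nu$
subjects. So this mean is at most $104e/(400+100e)<0.5$ at $\theta=1$, and at least
$100e^2/(400+104e^2)>0.6$ at $\theta=2$. The average of $b_{k(u)}$ lies in $[0.5,0.55]$.
Hence $\phi$ has a minimizer in $(1,2)$.

From now on $\theta$ is this minimizer. Put $\phi^*=\phi(\theta)$,
$\bbeta^*=\theta\bone/d$ and $\Lambda(u)=\int_0^u dv/S_\theta(v)$. Since
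$400\nu\le S_\theta\le8N$, we have $\Lambda(n)\le1/200$, and $\Lambda$ has slope at least
$1/(8N)$.

{\em Step 2: weights.} Let $G(b,u)=e^{\theta b}\Lambda(u)-\theta b$. It is convex in
$b\in[0,1]$, with slope in $[-\theta,-\theta/2]$. Define
\[
\psi_1=0,\qquad\psi_{k+1}=\psi_k+G(b_{k+1},u_k)-G(b_k,u_k),\qquad
\chi(u)=G(b_{k(u)},u)-\psi_{k(u)}.
\]
When $l$ increases from $k$ to $k+1$, the quantity $G(b_l,u)-\psi_l$ changes by
$(e^{\theta b_{k+1}}-e^{\theta b_k})(\Lambda(u)-\Lambda(u_k))$. The first factor is at
least $\sigma$, and $u_k$ is an integer. Therefore
\begin{equation}\label{pot}
G(b_l,u)-\psi_l\le\chi(u)-\omega(u)\,\I\{l\ne k(u)\},\qquad
\omega(u):=\frac{\sigma\operatorname{dist}(u,\mathbb Z)}{8N}.
\end{equation}
Choose the weights
\[
r_0=\theta,\qquad r_i=\frac{\psi_{k_i^-}-\psi_{k_i^+}}{b_{k_i^+}-b_{k_i^-}}
\quad(i\in\lb\nu\rb).
\]
Each $r_i$ with $i\geq1$ is an average of values of $-\partial_bG(b,u)$ with $b\le b_K$
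and $u\le\nu$. So all weights lie in $[r,\theta]$, where
$r:=\theta(1-e^{\theta b_K}\Lambda(\nu))\ge\theta/2$.

Given a legal schedule, set coordinate $i$ of item $i$ to zero whenever that item is
placed in class $k_i^-$. Every item in class $k$ then has $b=b_k$. The total cost of these
moves is the same for all legal schedules, namely
\[
C_0=\sum_{k=1}^{K+1}n_k\psi_k-\sum_{i:\zeta_i=1}\psi_{k_i^+}\ \ge0 .
\]

{\em Step 3: leaving a menu lowers the loss.} Let $c_i(\bx)$ be the cost of moving $\bx_i$
to $\bx$. We claim that, for every event $i$ and all $\bx$ and $u$,
\begin{equation}\label{event}
G(b(\bx),u)-c_i(\bx)\le\psi_{k_i^+}+\chi(u)
-\omega(u)\,\I\{k(u)\text{ is not on the menu of }i\}.
\end{equation}
For an item, raising a coordinate never increases the left side. Neither does lowering
coordinate $0$, because $r_0=\theta$. Only lowering coordinate $i$ remains. The left side
is convex along this move, so its maximum is
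$\psi_{k_i^+}+\max_{l\in\{k_i^-,k_i^+\}}(G(b_l,u)-\psi_l)$. Now apply \eqref{pot}.

For an anchor, the left side is at most $G(b,u)-r(1-b)$ with $b=b(\bx)$, which is convex
in $b$. At $b=1$, \eqref{pot} gives the claim. At $b=0$, the value is at most
$\chi(u)+\psi_1-r$. Since $\psi_1-\psi_K\le\theta b_K$ and $u_K=\nu$,
\[
\psi_1-\psi_{K+1}-r\le-\Lambda(\nu)\big(e^\theta-(1+\theta)e^{\theta b_K}\big)
\le-\Lambda(\nu)/2\le-\omega(u).
\]
Here we used $\theta\in[1,2]$ and $b_K\le0.1$. This proves \eqref{event}. For a censored
subject, the slope of $e^{\theta b}\Lambda(n)$ in $b$ is below $\theta/2\le r$, so
\begin{equation}\label{cens}
e^{\theta b(\bx)}\Lambda(u)-c_i(\bx)\le e^{\theta b(\bx_i)}\Lambda(n).
\end{equation}

Now take any untied $\Q$ represented by $(\bX_i,Y_i,\zeta_i)$. Let
$C_x=\sum_i\E c_i(\bX_i)$, and let $\eta$ be the expected number of events $i$ for which
$k(U_i)$ is not on the menu. Applying $\log S\le\log S_\theta+S/S_\theta-1$ in
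\eqref{rank} gives
\[
NL(\bbeta^*,\Q)\le\int_0^n(\log S_\theta-1)\,du+\sum_{i:\zeta_i=1}\E\,G(b(\bX_i),U_i)
+\sum_{i:\zeta_i=0}\E\big[e^{\theta b(\bX_i)}\Lambda(U_i)\big].
\]
On the other hand, Fubini's theorem and $\int_0^nS_\theta\,d\Lambda=n$ give
\[
\phi^*=\int_0^n(\log S_\theta-1)\,du+\int_0^n\chi\,du+\sum_kn_k\psi_k
+\sum_{i:\zeta_i=0}e^{\theta b(\bx_i)}\Lambda(n).
\]
The ranks of events that are off their menus form a measure of mass $\eta$, dominated by
Lebesgue measure on $[0,n]$. The integral of $\operatorname{dist}(u,\mathbb Z)$ against
any such measure is at least $\eta^2/(4n)$. Summing \eqref{event} and \eqref{cens}, we
obtain
\begin{equation}\label{key}
NL(\bbeta^*,\Q)\le\phi^*+C_x-C_0-\frac{\sigma\eta^2}{64N^2}.
\end{equation}

{\em Step 4: durations, radius and rounding.} Let $a=\tau$ in setting (L) and $a=\kappa$
in setting (W). Item $i$ has duration $ap_i$, the anchors have duration $aP$, and the
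censored subjects have duration $aP+1$. In particular, all censoring follows the last
event. Choose rational numbers
\[
N\epsilon\in\big[C_0+\tau(C+\tfrac12),\ C_0+\tau(C+1)\big],\qquad
\tilde r_j\in\big[r_j,\ r_j+\tau/(4N)\big].
\]
This takes polynomial time. Indeed, the second derivative of $\phi$ is bounded below by a
positive constant on $[1,2]$, so bisection finds $\theta$ to any inverse-polynomial
accuracy. The numbers $\phi^*$, $C_0$ and $r_j$ are explicit functions of $\theta$ with
polynomially bounded derivatives.

We use the weights $\tilde r_j$. Since they are at least $r_j$, \eqref{key} remains true
with $C_x$ measured in these weights. The moves of a legal schedule now cost at most
$C_0+\tau/4$. Finally, multiply coordinate $j$ by $\tilde r_j/d$. The cost becomes the
$\ell_1$ distance, on a box where $\|\bx\|_1\le3$. The vector $\bbeta^*$ acquires the
entries $\theta/\tilde r_j\in(0,2]$, so it lies in $\scrB$ for $R=2$. We continue to
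compute in the unscaled coordinates.

{\em Step 5: the NO case.} Let $\Q\in\Omega^\kappa_\epsilon$. The matrix with entries
$\Pr(\lceil U_i\rceil=j)$, indexed by events $i$ and $j\in\lb n\rb$, is doubly stochastic.
By Birkhoff's theorem, there is a random bijection from the events to $\lb n\rb$ with
these marginals. If it sends $i$ to $j$, draw a time for $i$ from the law of $Y_i$ given
$\lceil U_i\rceil=j$. These times increase with $j$, and the time of $i$ has the law of
$Y_i$. With probability at least $1-\eta$, every event lies in a class on its menu. In
that case the items, with their times divided by $a$, form a legal schedule.

In setting (W), all displacements of this schedule are below $1$, so it is almost surely
not legal. Hence $\eta\ge1$. Also $C_x-C_0\le\tau$ and $\sigma/(64N^2)=25\tau/4$. So
\eqref{key} gives $NL(\bbeta^*,\Q)\le\phi^*-3\tau$.

In setting (L), we get $\sum_i\E D_i\ge(1-\eta)\tau\kappa(C+5)$. The budget constraint
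$C_x+\kappa^{-1}\sum_i\E D_i\le N\epsilon$ then gives
$C_x-C_0\le-4\tau+\eta\tau(C+5)$. By \eqref{key},
\[
NL(\bbeta^*,\Q)\le\phi^*-4\tau+\max_{\eta}\Big(\eta\tau(C+5)-\frac{\sigma\eta^2}{64N^2}\Big)
=\phi^*-3\tau .
\]
This proves the second half of \eqref{gap}.

{\em Step 6: the YES case.} Take the promised schedule and clip its times $T_j$ to
$[0,P]$, which increases no displacement. Put the anchors in places $\nu+1,\ldots,n$, with
$T_j=P$. Move the covariates as in Step~2. Give the event in place $j$ the duration
$aT_j+\iota(j-\Xi)$, with $\Xi$ uniform on $(0,1)$, and leave the censored subjects
unchanged. In setting (L), the total cost is at most $C_0+\tau/4+\tau C+n^2\iota$. In
setting (W), the covariate cost is at most $C_0+\tau/4$, and durations move by at most
$\kappa/2+n\iota$. For small $\iota>0$, the resulting $\Q$ thus lies in
$\Omega^1_\epsilon$.

It remains to bound the convex function $f(\bbeta)=NL(\bbeta,\Q)$ from below at every
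$\bbeta$. By \eqref{rank}, $f(t\bone/d)=\phi(t)$ for all $t$. So $f(\bbeta^*)=\phi^*$, and
the gradient
\[
\nabla f(\bbeta^*)=\sum_i\E\big[(e^{\theta b(\bX_i)}\Lambda(U_i)-\zeta_i)\,\bX_i\big]
\]
is orthogonal to $\bone$. The anchors and the censored subjects together contribute a
multiple of $\bone$ to this sum. Hence the gradient is an orthogonal projection of the
items' contribution, and
\[
\|\nabla f(\bbeta^*)\|_2\le\nu\,db_K\le N^3\sigma .
\]

The Hessian of $f$ is the integral over $u\in[0,n]$ of the covariance of $\bx$ in the risk
set, weighted by $e^{\bbeta'\bx}$. On the ball $\|\bbeta-\bbeta^*\|_2\le1/d$, these
weights lie in $[e^{-1},e^3]$. Each censored subject then has probability at least
$e^{-4}/N$ in every risk set. A variance is the sum, over unordered pairs of points, of
the product of their probabilities and their squared difference. Pairing $\mathbf 0$ with
each unit vector shows that $\bv'\bx$ has variance at least $\mu\|\bv\|_2^2$, where
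$\mu=e^{-8}N^{-2}$. So $f$ is $\mu$-strongly convex on the ball.

Since $N^3\sigma<\mu/(2d)$, the function $f$ exceeds $\phi^*$ on the boundary of the ball.
By convexity, its global minimum lies inside. Using $N\ge504$, we conclude that
\[
\min_{\bbeta\in\R^d}f(\bbeta)\ge\phi^*-\frac{N^6\sigma^2}{2\mu}
=\phi^*-\frac{8e^8}{N^2}\,\tau\ge\phi^*-\tau .
\]
This proves the first half of \eqref{gap}.

Finally, run an algorithm of dilation $\kappa$ with the inverse-polynomial accuracy
$\gamma=\tau/N$. It returns $N\hat J\ge\phi^*-\tau$ in the YES case and
$N\hat J\le\phi^*-2\tau$ in the NO case. By Lemma~\ref{lem:sched}, this implies
$\mathrm{P}=\mathrm{NP}$.
\end{proof}

Step~6 bounds the loss over all of $\R^d$. The lower bound therefore also holds when the
coefficients in \eqref{dro} are unconstrained.

\section{Conclusion and Further Direction}\label{sec:conc}

Wasserstein DRL can be applied to the Cox partial likelihood without freezing the risk
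sets. In settings (W) and (L), one convex program bounds the true worst-case loss, at the
price of doubling the adversary's reach in time. Unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time method achieves a smaller constant factor.

The lower bound has a specific scope. It concerns the robust value at inverse-polynomial
accuracy, in growing dimension, when only the time axis is dilated. It does not rule out
better factors in fixed dimension, or when the covariate budget is also enlarged. Nor
does it address algorithms that output coefficients without a bound on their loss.

For the linear cost with completely arbitrary censoring, we have not determined the best
dilation. It is at least two unless $\mathrm{P}=\mathrm{NP}$, and
Proposition~\ref{prop:spread} gives an upper bound that depends on the spacing of the
data and slightly enlarges the radius. Whether a universal constant suffices there is
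open. So is the case in which the adversary may also change event indicators.

\end{document}
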